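# INDEPENDENCE OF POINTWISE STATE CONSTRAINTS IN PARABOLIC CONTROL PROBLEMS WITH TIME-DEPENDENT CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear parabolic equations with symmetric, time-independent coefficients, controlled by $m$ functions of time. We ask how many state constraints at fixed spatial points can be linearly independent on a time interval. In one space dimension, at most $m$ can. The main result is that no such bound exists in dimension $n\ge 3$: if the boundary is $C^{1,1}$, the coefficients are Lipschitz, and the equation is approximately controllable, then almost every $k$-tuple of points is independent, for every $k$. At such points, after an arbitrarily short waiting time, unconstrained controls can make the state follow $k$ prescribed curves with any accuracy, even if $m=1$. Moreover, nondegenerate state constraints at these points have at most one Lagrange multiplier, provided that they are initially inactive and no control stays at its bounds until the first contact. For $n=2$, the same conclusions are proved for rational points of certain rectangles.

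## 1. Introduction

This paper concerns the Lagrange multipliers of state-constrained control problems with finitely many actuators. De los Reyes, Merino, Rehberg and Tröltzsch [10] treated two classes of such problems side by side: elliptic ones with a control $u\in\mathbb R^m$, and parabolic ones with a source term $\sum_{l=1}^m e_l(x)u_l(t)$. In both classes, the multipliers are measures.

In the elliptic class, their structure is governed by the number $m$. Any $m+1$ linearized point constraints are linearly dependent. By Carathéodory's theorem, every multiplier can be replaced by one with at most $m$ atoms, cf. Bonnans and Shapiro [5]. In particular, the line measures in the examples of [10] are not the only multipliers of those examples. Finitely supported multipliers also underlie the error analysis of Merino, Tröltzsch and Vexler [14].

It is natural to ask whether the same count holds in the parabolic class. Can $m$ functions of time influence the state independently at more than $m$ points during a whole time interval?

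The literature suggests that they cannot. For ordinary differential equations, surplus outputs are tied together by differential relations, see Zamorano and Zuazua [17]. For parabolic equations, Aronna, Bonnans and Kröner [2] study multipliers under a rank condition that allows no more active constraints than controls. Pointwise tracking by scalar controls was investigated in one space dimension by Apraiz, Bárcena-Petisco and Muñoz-Matute [1] and by Davron and Lissy [9]. The multidimensional tracking theorem of Bárcena-Petisco and Zuazua [4] uses controls that depend on space and time.

We show that the answer depends on the dimension $n$ of the domain. Throughout, the elliptic operator is symmetric and independent of time.

First, let $n\ge3$. We assume a $C^{1,1}$ boundary, Lipschitz coefficients, and a spectral condition that is weaker than approximate controllability. For every $k$, we prove that almost every configuration of $k$ points is independent (Theorem 1). This has two consequences.

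- For the linear equation, the multiplier of nondegenerate constraints at these points is unique, if each control leaves its bounds on a set of positive measure before the first contact (Theorem 2).
- Without control bounds, $k$ arbitrary continuous curves can be tracked approximately at these points on $[t_0,T]$, for every $t_0>0$. Here, a bounded Lipschitz nonlinearity is admitted (Theorem 3).

Second, for $n=1$ we show that any $m+1$ points are dependent on every time interval (Theorem 4). For $n=2$, we prove independence only for rational points of certain rectangles. General planar domains remain open. We close with a problem in which one control keeps arbitrarily many constraints active and none of them is redundant.

The role of the dimension goes back to Müntz's theorem. The reciprocal eigenvalues are summable only for $n=1$, and their divergence is a known obstruction to exact controllability and observability; see Avdonin and Ivanov [3], Chitour, Coron and Garavello [8], and Green, Le Balc'h, Martin and Orsoni [11]. Such arguments rest on the fact that a bounded holomorphic function cannot have too many zeros. For $k\ge2$ points, however, we only know that a holomorphic *vector* function is orthogonal, at each eigenvalue, to a vector of eigenfunction values. These vectors are unknown in a general domain. We overcome this by combining the spectral inequality of Burq and Moyano [6] with a decomposition into annuli due to Grigor'yan, Netrusov and Yau [12], which we apply to the spectrum itself.

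## 2. Independent state constraints

### 2.1. Problem statement

Let $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$, where $\Gamma=\partial\Omega$. We consider problem (P1) of [10] with a linear state equation,

$$
\textbf{(P)}\quad\begin{cases}
\displaystyle\min_{u\in\mathcal U_{ad}}J(u)\quad\text{subject to}\\[4pt]
y_t+Ay=\sum_{l=1}^m e_l(x)u_l(t)\ \text{ in }Q,\qquad \partial_\nu y=0\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0,\\[4pt]
g(x,t,y(x,t))\le0\quad\text{for all }(x,t)\in K.
\end{cases}\tag{2.1}
$$

Here, $K\subset\bar Q$ is compact, $\partial_\nu$ is the conormal derivative, and
$$\mathcal U_{ad}=\{u\in L^\infty(0,T;\mathbb R^m):u_a\le u\le u_b\text{ a.e.}\}.$$
The state associated with $u$ is denoted by $y_u$. We write $z_v$ for the state with control $v$ and initial value zero.

### 2.2. Main assumptions and properties of the state equation

The following assumption is in force throughout.

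**(A.1)** $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, and $Ay=-\sum_{i,j}\partial_j(a_{ij}(x)\partial_iy)$ is uniformly elliptic with $a_{ij}=a_{ji}\in L^\infty(\Omega)$. We have $e_l\in L^\infty(\Omega)$, $y_0\in C(\bar\Omega)$, and $u_a,u_b\in L^\infty(0,T;\mathbb R^m)$. The functions $g$ and $g_y=\partial g/\partial y$ are continuous. The functional $J$ is differentiable on $L^\infty(0,T;\mathbb R^m)$, and $J'(u)$ is represented by a function $\nabla J(u)\in L^1(0,T;\mathbb R^m)$.

This covers the integral functionals of [10].

We recall some standard facts, see [16] and [10, Section 2.3]. The Neumann realization of $A$ is self-adjoint and nonnegative in $L^2(\Omega)$. For $s\ge1$, the number of its eigenvalues in $[0,s]$ is comparable to $s^{n/2}$. The semigroup $S(t)=e^{-tA}$ is positive, preserves constants, and maps $L^2(\Omega)$ into $C(\bar\Omega)$ for $t>0$. Each eigenfunction $\phi$ with eigenvalue $\lambda$ satisfies
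$$\|\phi\|_{C(\bar\Omega)}\le C(1+\lambda)^{n/4}\|\phi\|_{L^2(\Omega)}.\tag{2.2}$$

All states are continuous on $\bar Q$. For a measure $\sigma\in M(\bar Q)$, Duhamel's formula gives
$$\int_{\bar Q}z_v\,d\sigma=\sum_{l=1}^m\int_0^Tp^\sigma_l(s)v_l(s)\,ds,\qquad p_l^\sigma(s):=\int_{\{t>s\}}(S(t-s)e_l)(x)\,d\sigma(x,t).\tag{2.3}$$

Let $\Pi_\lambda$ be the orthogonal projection onto the eigenspace of $\lambda$. The set of *excited eigenvalues*, each counted once, is
$$\Lambda=\{\lambda>0:\ \Pi_\lambda e_l\ne0\text{ for some }l\}.$$
For Theorem 1, we need two further assumptions.

**(A.2)** (Regularity) Either $\Gamma$ is of class $C^{1,1}$ and the $a_{ij}$ are Lipschitz, or $\Omega$ is a rectangular box and $A=-\Delta$.

**(A.3)** (Excited spectrum) $\ \limsup_{s\to\infty}s^{-3/2}\,\#(\Lambda\cap(0,s])>0$.

**Remark 1.** *Assumption (A.3) forces $n\ge3$. For $n\ge3$, it holds whenever the equation is approximately controllable in $L^2(\Omega)$. Indeed, no eigenfunction is then orthogonal to all $e_l$, so that every positive eigenvalue is excited and has multiplicity at most $m$. If $n\ge3$ and the spectrum is simple, (A.3) holds with $m=1$ for all $e_1$ outside countably many hyperplanes.*

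Assumption (A.2) is used only through the following spectral inequality. For every $\eta>0$, there is a constant $C_\eta$ such that
$$\|\psi\|_{L^2(\Omega)}\le C_\eta e^{C_\eta\sqrt s}\,\|\psi\|_{L^1(E)}\tag{2.4}$$
for all measurable $E\subset\Omega$ with $|E|\ge\eta$, all $s>0$, and all linear combinations $\psi$ of eigenfunctions with eigenvalues at most $s$. This is Theorem 1 of [6]. For a box, that theorem is applied on a flat torus after even reflection.

### 2.3. Lagrange multipliers and independent configurations

Let $\bar u$ be feasible for (P), with state $\bar y$ and active set
$$K_0=\{(x,t)\in K:\ g(x,t,\bar y(x,t))=0\}.$$
We put $\bar g_y(x,t)=g_y(x,t,\bar y(x,t))$. The constraint is called *nondegenerate* if $\bar g_y$ has no zero in $K_0$, as is the case for a bound $y\le b$.

A *Lagrange multiplier* is a nonnegative measure $\mu\in M(K_0)$ such that
$$J'(\bar u)(u-\bar u)+\int_{K_0}\bar g_y\,z_{u-\bar u}\,d\mu\ge0\qquad\forall u\in\mathcal U_{ad}.\tag{2.5}$$
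This is the optimality system of [10, Theorem 4] with the adjoint state eliminated. At a local solution, a multiplier exists under the linearized Slater condition, see [5, 7, 10].

By $H^\infty$ we denote the bounded holomorphic functions on $\mathbb C_+=\{\zeta:\operatorname{Re}\zeta>0\}$. The zeros $\zeta_j$ of a nontrivial function in $H^\infty$ obey the Blaschke condition
$$\sum_j\frac{\operatorname{Re}\zeta_j}{1+|\zeta_j|^2}<\infty.\tag{2.6}$$

**Definition.** A configuration $X=(x_1,\dots,x_k)\in\bar\Omega^k$ is *independent* if $h=0$ is the only $h\in(H^\infty)^k$ with
$$\sum_{i=1}^kh_i(\lambda)\,(\Pi_\lambda e_l)(x_i)=0\qquad\text{for all }\lambda\in\Lambda,\ l=1,\dots,m.\tag{2.7}$$

The points of an independent configuration are distinct, and we also write $X$ for the set of these points. The property depends only on $\Omega$, $A$ and the $e_l$. Its meaning for the control problem is given by the next lemma.

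**Lemma 1.** *Let $X$ be independent, $0<t_0\le T$, and $\sigma\in M(X\times[t_0,T])$. If each function $p_l^\sigma$ vanishes on a subset of $(0,t_0)$ of positive measure, then $\sigma=0$.*

*Proof.* Write $\sigma=\sum_i\delta_{x_i}\otimes\sigma_i$ and put $h_i(\zeta)=\int e^{-\zeta(t-t_0)}d\sigma_i(t)$. Then $h_i\in H^\infty$. For $0<\tau<t_0$, the eigenfunction expansion yields
$$p_l^\sigma(t_0-\tau)=\sum_\lambda e^{-\lambda\tau}\sum_{i=1}^kh_i(\lambda)(\Pi_\lambda e_l)(x_i),$$
where $\lambda$ runs through the distinct eigenvalues.

By (2.2), this series converges absolutely for all $\tau>0$ and is analytic there. It vanishes on a set of positive measure, hence identically. Letting $\tau\to\infty$, we find successively that all its coefficients are zero. Thus (2.7) holds, and $h=0$. Since the Laplace transform is injective, $\sigma=0$. $\square$

### 2.4. Auxiliary results on annuli

The eigenvalues may cluster arbitrarily tightly, and the zeros of $h$ may lie inside the clusters. For this reason, we group the eigenvalues in annuli instead of discs.

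An *annulus* is a set $\mathcal R=\{\zeta\in\mathbb C:r\le|\zeta-\zeta_0|<R\}$ with $0\le r<R<\infty$. We define
$$2\mathcal R=\{r/2\le|\zeta-\zeta_0|<2R\},\qquad U(\mathcal R)=\operatorname{int}\{2r/3\le|\zeta-\zeta_0|<3R/2\}.$$
Then $\mathcal R\subset U(\mathcal R)$, and the closure of $U(\mathcal R)$ lies in the interior of $2\mathcal R$. For $r=0$, all three sets are discs. Moreover, let
$$D_s=\{\zeta:|\zeta-3s/2|<s\}\subset\mathbb C_+.$$

We use the planar case of [12, Theorem 1.1]. It provides an absolute constant $c>0$ with the following property. For every finite non-atomic Borel measure $\omega$ on $\mathbb C$ and every $N\in\mathbb N$, there are annuli $\mathcal R_1,\dots,\mathcal R_N$ such that $\omega(\mathcal R_j)\ge c\,\omega(\mathbb C)/N$ and the sets $2\mathcal R_j$ are pairwise disjoint.

**Lemma 2.** *There is an absolute constant $c_0>0$ such that the following holds. Let $s>0$, let $F\subset[s,2s]$ be finite and nonempty, and let $N\ge144$. Then there are $N$ annuli $\mathcal R_j$ such that the sets $2\mathcal R_j$ are pairwise disjoint subsets of $D_s$ and*
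$$\#(F\cap\mathcal R_j)\ge c_0\,\frac{\#F}{N}-4.$$

*Proof.* Choose pairwise disjoint, nondegenerate closed intervals $I_\lambda\subset[s,2s]$ with $\lambda\in I_\lambda$ for $\lambda\in F$. Distribute a unit mass uniformly over each of them. The quoted theorem yields $2N$ annuli with disjoint doubles and mass at least $c_0\#F/N$, where $c_0=c/2$.

An annulus meets the real axis in at most two intervals. Hence at most four of the $I_\lambda$ meet it without being contained in it. This gives the asserted count.

Each of these annuli contains a point $\xi\in[s,2s]$. If $R<s/6$, then $2\mathcal R$ lies in the disc of radius $3R<s/2$ about $\xi$, hence in $D_s$.

If $R\ge s/6$, put $\varrho=\max\{|\xi-\zeta_0|,s/6\}\in[r,R]$. There is a point $\xi'$ with $|\xi'-\zeta_0|=\varrho$ and $|\xi'-\xi|\le s/6$. The open disc of radius $s/12$ about $\xi'$ lies in $2\mathcal R\cap D_s$. By comparing areas, at most $144$ annuli are of this second kind. After discarding them, at least $N$ remain. $\square$

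**Lemma 3.** *There is an absolute constant $C_0\ge2$ such that the following holds. Let $2\mathcal R\subset\mathbb C_+$ and $0\ne h\in(H^\infty)^k$. Suppose that each of the functions $h_i$ and $h_i-h_j$ either vanishes identically or has no zero in $2\mathcal R$. Then there is an index $i$ with $h_i\not\equiv0$ and*
$$|h_j|\le C_0^k\,|h_i|\quad\text{on }U(\mathcal R),\qquad j=1,\dots,k.$$

*Proof.* Let $U=U(\mathcal R)$, and let $f$ be holomorphic in the interior of $2\mathcal R$ and omit the values $0$ and $1$. We first show that
$$|f|\le C_0\ \text{ on }U\qquad\text{or}\qquad|1/f|\le C_0\ \text{ on }U.\tag{2.8}$$

Consider a boundary circle of $U$, of radius $\varrho$. Each of its points is the centre of an open disc of radius $\varrho/4$ contained in $2\mathcal R$. We apply Schottky's theorem along a chain of a fixed number of these discs. It yields an absolute constant $C_0\ge2$ such that, on this circle, $\min|f|\le2$ implies $\max|f|\le C_0$. The same holds for $1/f$.

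Suppose that (2.8) fails. By the maximum principle, $|f|>2$ on one boundary circle and $|f|<1/2$ on another. These circles make up $\partial U$, so $f(\partial U)$ does not meet the unit circle. By the argument principle, the number of solutions of $f=w$ in $U$ is the same for all $|w|=1$. This number is zero, as $w=1$ shows. Hence $|f|\ne1$ on the connected set $\bar U$, which is impossible.

Now consider the indices with $h_i\not\equiv0$. Write $i\to j$ if $|h_j|\le C_0|h_i|$ on $U$. Any two indices are related in at least one direction: this is trivial if $h_i\equiv h_j$, and follows from (2.8) with $f=h_j/h_i$ otherwise.

Choose an index $i$ from which the largest number of indices can be reached by chains of arrows. If some $j$ were not reachable, we would have $j\to i$, and more indices could be reached from $j$. Thus every index is reached from $i$, by a chain of at most $k$ arrows. $\square$

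### 2.5. Independence of almost all configurations

**Theorem 1.** *Suppose that* **(A.1)–(A.3)** *hold. Then, for every $k\in\mathbb N$, Lebesgue-almost every $X\in\Omega^k$ is independent.*

*Proof.* For each $\lambda\in\Lambda$, choose $l$ with $\Pi_\lambda e_l\neq0$ and put $\phi_\lambda=\Pi_\lambda e_l/\|\Pi_\lambda e_l\|_{L^2(\Omega)}$. These functions are orthonormal.

For an annulus $\mathcal R$ and an index $i$, let $E_i(\mathcal R)$ be the set of all $X\in\bar\Omega^k$ with the following property. There are holomorphic functions $f_j$, $j\ne i$, on $U(\mathcal R)$ such that $|f_j|\le C_0^k$ and
$$\phi_\lambda(x_i)=\sum_{j\ne i}f_j(\lambda)\,\phi_\lambda(x_j)\qquad\text{for all }\lambda\in\Lambda\cap\mathcal R.\tag{2.9}$$
By Montel's theorem, $E_i(\mathcal R)$ is closed. We fix $\eta>0$ and proceed in three steps.

*Step 1: There is $M=M(k,\eta)$ such that*
$$s\ge1,\quad \mathcal R\subset D_s,\quad\#(\Lambda\cap\mathcal R)\ge M\sqrt s\qquad\Longrightarrow\qquad|E_i(\mathcal R)|\le\eta\,|\Omega|^{k-1}.\tag{2.10}$$

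Let $M\ge2k$, and suppose that the implication fails. By Fubini's theorem, we can fix the points $x_j$, $j\neq i$, so that the section
$$E=\{x_i\in\Omega:X\in E_i(\mathcal R)\}$$
has measure greater than $\eta$.

Put $q=\#(\Lambda\cap\mathcal R)$ and $L=\lfloor q/(2k)\rfloor\ge1$. Let $\mathcal P$ be the span of the powers $(\zeta-\zeta_0)^p$ with $|p|<L$, where only $p\ge0$ is admitted if $r=0$. The conditions
$$\sum_{\lambda\in\Lambda\cap\mathcal R}\alpha_\lambda P(\lambda)\phi_\lambda(x_j)=0\qquad\text{for all }P\in\mathcal P,\ j\ne i,\tag{2.11}$$
amount to at most $(k-1)(2L-1)<q$ linear equations. They have a solution $\alpha\in\mathbb C^q$ of Euclidean norm one. The function $\psi=\sum_\lambda\alpha_\lambda\phi_\lambda$ then satisfies $\|\psi\|_{L^2(\Omega)}=1$.

Let $x\in E$, and let $f_j$ be the functions in (2.9) for $x_i=x$. By Cauchy's estimates on $U(\mathcal R)$, the term of order $p$ in the Laurent series of $f_j$ is bounded on $\mathcal R$ by $C_0^k(2/3)^{|p|}$. Hence there are $P_j\in\mathcal P$ with
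$$|f_j-P_j|\le6\,C_0^k(2/3)^L\quad\text{on }\mathcal R.$$
From (2.9) and (2.11), we obtain
$$\psi(x)=\sum_{j\ne i}\ \sum_{\lambda\in\Lambda\cap\mathcal R}\alpha_\lambda\big(f_j(\lambda)-P_j(\lambda)\big)\phi_\lambda(x_j).$$

All eigenvalues in this sum are less than $3s$, so that $q\le Cs^{n/2}$. Using (2.2) and $\sum|\alpha_\lambda|\le\sqrt q$, we find
$$|\psi(x)|\le Cs^{n/2}(2/3)^L\qquad\text{for all }x\in E,$$
where $C$ depends only on $k$, $\Omega$ and $A$. Now we apply (2.4) to the real and imaginary parts of $\psi$. Since $L\ge M\sqrt s/(2k)-1$, it follows that
$$1\le C'e^{C'\sqrt s}\,(2/3)^{M\sqrt s/(2k)},$$
with $C'$ independent of $M$, $s$ and $\mathcal R$. If $M$ is large enough, this is false for every $s\ge1$. Thus (2.10) holds.

*Step 2: Choice of the annuli.* By (A.3), there are $\gamma>0$ and a sequence $s_\ell\to\infty$ with
$$\#(\Lambda\cap[s_\ell,2s_\ell])\ge\gamma\, s_\ell^{3/2}.$$
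Otherwise, summation over dyadic intervals would give $\#(\Lambda\cap(0,s])=o(s^{3/2})$.

Put $N_\ell=\lfloor c_0\gamma s_\ell/(M+4)\rfloor$. For large $\ell$, Lemma 2 provides a family $\mathcal F_\ell$ of $N_\ell$ annuli whose doubles are disjoint subsets of $D_{s_\ell}$. Each of these annuli contains at least $(M+4)\sqrt{s_\ell}-4\ge M\sqrt{s_\ell}$ points of $\Lambda$. Define
$$\Phi_\ell=\frac1{N_\ell}\sum_{\mathcal R\in\mathcal F_\ell}\sum_{i=1}^k\chi_{E_i(\mathcal R)}.$$
By (2.10),
$$\int_{\Omega^k}\Phi_\ell\,dX\le k\,\eta\,|\Omega|^{k-1}.\tag{2.12}$$

*Step 3: If $X$ is not independent, then $\liminf_{\ell\to\infty}\Phi_\ell(X)\ge1$.* Let $h\ne0$ satisfy (2.7). Let $H\in H^\infty$ be the product of those functions $h_i$ and $h_i-h_j$ that do not vanish identically.

For $s\ge1$, every zero of $H$ in $D_s$ contributes at least $1/(15s)$ to the convergent series (2.6). Since $D_s$ leaves every bounded set as $s\to\infty$, the function $H$ has only $o(s)$ zeros in $D_s$.

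The doubled annuli are disjoint, and $N_\ell/s_\ell$ has a positive limit. Therefore, all but $o(N_\ell)$ annuli $\mathcal R\in\mathcal F_\ell$ satisfy the hypothesis of Lemma 3. For each of them, let $i$ be the index provided by that lemma. Then (2.7) gives (2.9) with $f_j=-h_j/h_i$, so that $X\in E_i(\mathcal R)$. This proves the claim of Step 3.

By (2.12) and Fatou's lemma, the configurations that are not independent lie in a set of measure at most $k\eta|\Omega|^{k-1}$. Since $\eta$ was arbitrary, they form a null set. $\square$

**Remark 2.** *The proof explains the exponent $3/2$. The $o(s)$ zeros of $h$ can be avoided by splitting the spectrum in $[s,2s]$ into a number of groups proportional to $s$. Each group must contain a large multiple of $\sqrt s$ eigenvalues to overcome the constant in (2.4). Dimension three supplies just enough eigenvalues for both requirements, and dimension two does not.*

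### 2.6. Uniqueness of the multiplier and approximate tracking

The next two theorems need only (A.1) and the independence of $X$. Under (A.2) and (A.3), they therefore apply to almost every $X\in\Omega^k$, however large $k$ is.

**Theorem 2.** *Let $X$ be independent. Let $\bar u$ be feasible for* (P), *with $\emptyset\neq K_0\subset X\times[0,T]$ and a nondegenerate constraint. Assume that the first contact time*
$$t_0=\min\{t:(x,t)\in K_0\}$$
*is positive. Assume also that, for each $l$, the inequalities $u_{a,l}<\bar u_l<u_{b,l}$ hold on a subset of $(0,t_0)$ of positive measure. Then $\bar u$ has at most one Lagrange multiplier.*

*Proof.* Let $\mu$ be a multiplier. By (2.3) and (2.5),
$$(\nabla J(\bar u))_l+p_l^{\bar g_y\mu}=0\quad\text{a.e. on }\{u_{a,l}<\bar u_l<u_{b,l}\}.$$
If $\mu_1$ and $\mu_2$ are multipliers, then $\sigma=\bar g_y(\mu_1-\mu_2)$ satisfies the hypothesis of Lemma 1. Hence $\sigma=0$, and nondegeneracy gives $\mu_1=\mu_2$. $\square$

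The condition $t_0>0$ is condition (2.18) of [10], which is part of the Slater condition there. Nothing is assumed about the structure of the contact times, and the control bounds may be active during the whole period $[t_0,T]$.

For the tracking result, we omit the control bounds and admit the semilinear equation
$$y_t+Ay+d(x,t,y)=\sum_{l=1}^me_l(x)u_l(t),\qquad\partial_\nu y=0,\qquad y(\cdot,0)=y_0.\tag{2.13}$$

**Theorem 3.** *Let $X$ be independent. Let $d$ be bounded, measurable in $(x,t)$, and uniformly Lipschitz in $y$. For all $0<t_0<T$, $f\in C([t_0,T];\mathbb R^k)$ and $\varepsilon>0$, there is a control $u\in L^\infty(0,T;\mathbb R^m)$, vanishing on $(t_0,T)$, such that the solution of* (2.13) *satisfies*
$$|y(x_i,t)-f_i(t)|<\varepsilon\qquad\text{for all }t\in[t_0,T],\ i=1,\dots,k.$$

*Proof.* Let $V$ be the space of bounded controls that vanish on $(t_0,T)$. Let $\rho$ denote the restriction to $X\times[t_0,T]$. A measure that annihilates $\{\rho z_v:v\in V\}$ is zero by (2.3) and Lemma 1. By the Hahn–Banach theorem, this space is dense in $C(X\times[t_0,T])$.

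The nonlinearity is handled by a classical fixed point argument, cf. Naito [15]. For $F\in L^\infty(Q)$, let $w_F$ solve $w_t+Aw=F$, $\partial_\nu w=0$, $w(\cdot,0)=y_0$. Let $W$ be the closure in $C(\bar Q)$ of $\{w_F:|F|\le\sup|d|\}$. This set is convex, and it is compact by the Hölder estimate of [10, Corollary 2].

By density, $W$ is covered by finitely many open sets
$$\{w:\|\rho(w+z_{v_j})-f\|_\infty<\varepsilon\},\qquad v_j\in V.$$
Let $(\beta_j)$ be a continuous partition of unity on $W$ subordinate to this covering, and put $v(w)=\sum_j\beta_j(w)v_j$. By convexity of the norm,
$$\|\rho(w+z_{v(w)})-f\|_\infty<\varepsilon\qquad\text{for all }w\in W.$$

The mapping $w\mapsto w_F$ with $F=-d(\cdot,w+z_{v(w)})$ is continuous from $W$ to $W$. By Schauder's theorem, it has a fixed point $w$. Then $y=w+z_{v(w)}$ solves (2.13) for $u=v(w)$. $\square$

**Remark 3.** *Theorem 3 gives no bound on the size of the control. We also do not claim Theorem 2 for semilinear equations. Their linearization contains a time-dependent coefficient, to which the proof of Lemma 1 does not apply.*

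## 3. The one-dimensional case and examples

### 3.1. Dependence of $m+1$ constraints

For $n=1$, the reciprocals of the positive eigenvalues are summable. In this situation, the count of the elliptic case remains valid.

**Theorem 4.** *Assume* **(A.1)** *and $\sum_{\lambda\in\Lambda}1/\lambda<\infty$. Let $x_1,\dots,x_k\in\bar\Omega$ be distinct with $k>m$, and let $I\subset(0,T)$ be a nonempty open interval. Then there are $\sigma_1,\dots,\sigma_k\in C_c^\infty(I)$, not all zero, such that*
$$\sum_{i=1}^k\int_Iz_v(x_i,t)\,\sigma_i(t)\,dt=0\qquad\text{for all }v\in L^\infty(0,T;\mathbb R^m).\tag{3.1}$$
*In particular, the conclusion of Theorem 3 fails for $d=0$. If the constraint is nondegenerate and a multiplier satisfies $\mu\ge c\sum_i\delta_{x_i}\otimes dt|_I$ with $c>0$, then the multiplier is not unique.*

*Proof.* Choose $\delta>0$ with $(m+1)\delta<|I|$. By the Müntz–Szász theorem in the form of [13], the functions $e^{-\lambda t}$, $\lambda\in\Lambda\cup\{0\}$, do not span a dense subspace of $C([\delta/3,2\delta/3])$. Mollifying a nonzero annihilating measure, we obtain $0\ne\theta\in C_c^\infty(0,\delta)$ with
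$$\int\theta(t)e^{-\lambda t}\,dt=0\qquad\text{for all }\lambda\in\Lambda\cup\{0\}.\tag{3.2}$$

Define
$$b_{il}(s)=\int_0^\infty\theta(s+\tau)\,(S(\tau)e_l)(x_i)\,d\tau,\qquad s\in\mathbb R.$$
These functions vanish for $s\ge\delta$. By (3.2) and the eigenfunction expansion, they also vanish for $s\le0$.

Under convolution, the compactly supported real measures on $\mathbb R$ form a commutative ring. It has no zero divisors, because the Laplace transforms are entire. Let $r\le m<k$ be the rank of $(b_{il})$ over its field of fractions. Cramer's rule yields a nonzero vector $(\kappa_1,\dots,\kappa_k)$ with
$$\sum_{i=1}^k\kappa_i*b_{il}=0,\qquad l=1,\dots,m.$$
Each $\kappa_i$ is zero or, up to sign, a minor of order $r$, the empty minor being $\delta_0$. Hence $\kappa_i$ is supported in $[0,m\delta]$.

The functions $\sigma_i=\kappa_i*\theta$ belong to $C_c^\infty(0,(m+1)\delta)$ and are not all zero. They satisfy
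$$\sum_{i=1}^k\int_0^\infty\sigma_i(s+\tau)(S(\tau)e_l)(x_i)\,d\tau=0\qquad\text{for all }s\in\mathbb R\text{ and all }l.$$
This identity is invariant under translation, so we may shift the supports into $I$. For $\sigma=\sum_i\delta_{x_i}\otimes\sigma_i\,dt$, it says that $p_l^\sigma=0$. Now (3.1) follows from (2.3).

Finally, under the last hypothesis, $\mu+\varepsilon\sigma/\bar g_y$ is a nonnegative measure on $K_0$ for small $|\varepsilon|$. By (3.1), it satisfies (2.5). $\square$

### 3.2. Examples

The first example gives explicit independent configurations and includes the dimension two.

**Example 1.** Let $n\ge2$ and $\Omega=\prod_{j=1}^n(0,L_j)$, where $L_1^{-2},\dots,L_n^{-2}$ are linearly independent over $\mathbb Q$. We write $x=(\xi_1,\dots,\xi_n)$ and take
$$A=-\Delta,\qquad m=1,\qquad e_1(x)=\exp(\xi_1+\dots+\xi_n).$$
The eigenfunctions and eigenvalues are
$$\psi_p(x)=\prod_j\cos(\pi p_j\xi_j/L_j),\qquad\lambda_p=\pi^2\sum_jp_j^2/L_j^2,\qquad p\in\mathbb N_0^n.$$
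All eigenvalues are simple. All positive ones are excited, since
$$\int_0^Le^\xi\cos(\pi q\xi/L)\,d\xi=\frac{(-1)^qe^L-1}{1+\pi^2q^2/L^2}\ne0.$$

We claim that *every configuration of distinct points of $\bar\Omega$ with rational ratios $\xi_j/L_j$ is independent.*

Let $N$ be a common denominator of these ratios. The vector $v_p=(\psi_p(x_i))_{i=1}^k$ depends only on the residue class of $p$ modulo $2N$. If $h$ satisfies (2.7), then the function $v_p\cdot h\in H^\infty$ vanishes at $\lambda_{p'}$ for all $p'\ne0$ in the class of $p$. These numbers are distinct, and the sum of their reciprocals diverges because $n\ge2$. By (2.6), $v_p\cdot h\equiv0$ for every $p$.

The $\psi_p$ span a dense subspace of $C(\bar\Omega)$, so the vectors $v_p$ span $\mathbb R^k$. Hence $h=0$.

For $n\ge3$, Theorem 1 shows in addition that almost every configuration in this box is independent.

**Example 2.** Here, a single control keeps $k$ constraints active, and no part of the active set is redundant. We use the data of Example 1 with $y_0=0$, an independent configuration $X$ of any size $k$, and $0<t_0<T$. Define
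$$K_0=X\times[t_0,T],\qquad\bar\mu=\sum_{i=1}^k\delta_{x_i}\otimes dt|_{[t_0,T]},\qquad\bar u=-p_1^{\bar\mu},\qquad b=y_{\bar u}+\operatorname{dist}(\cdot,K_0)^2,$$
and consider the problem

$$
\textbf{(E)}\quad\min\ \tfrac12\|u\|^2_{L^2(0,T)}\qquad\text{subject to}\quad|u|\le\|\bar u\|_{L^\infty(0,T)}+1,\qquad y_u\le b\ \text{ in }\bar Q.
$$

The control $\bar u$ is feasible, and its active set is $K_0$. By (2.3), $\bar\mu$ is a multiplier. For every feasible $u$,
$$J(u)-J(\bar u)=\tfrac12\|u-\bar u\|^2_{L^2(0,T)}+\int(b-y_u)\,d\bar\mu\ \ge\ \tfrac12\|u-\bar u\|_{L^2(0,T)}^2.$$
Thus $\bar u$ is optimal with quadratic growth. Since $e_1\ge1$, we have $y_{\bar u-1}\le y_{\bar u}-t$, so that $\bar u-1$ is a Slater point. By Theorem 2, $\bar\mu$ is the only multiplier. In particular, it cannot be replaced by a measure on fewer than $k$ lines.

Now let $O\subset\bar Q$ be relatively open with $O\cap K_0\ne\emptyset$, and drop the state constraint on $O$. Then the optimal value strictly decreases. Otherwise, $\bar u$ would solve the relaxed problem and, by the Slater condition, have a multiplier that vanishes on $O$. This would be a second multiplier for (E), because $\bar\mu(O)>0$.

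The same construction can be carried out on an interval $\Omega$. There, by Theorem 4, the multiplier is not unique as soon as $k\ge2$.
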